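\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\D{{\cal D}}
\def\M{{\cal M}}
\def\e{\varepsilon}
\def\p{\partial}
\def\tr{{\rm tr\,}}
\def\dist{{\rm dist\,}}
\title{Controlled diffusions beyond the Cordes threshold: an example of Sobolev solvability with the exponent 2 excluded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies diffusions in $\R^n$, $n\ge3$, with the matrix $I+vv^\top$, where $v$ is an arbitrary measurable feedback with $|v|^2\le c$. Their backward Kolmogorov equations are solvable in $W^{1,2}_2$, uniformly over the feedbacks, exactly when $c$ is below the Cordes threshold $n/(n-2)$. We prove that, for $n\ge5$ and $p$ slightly larger than 2, uniform solvability in $W^{1,2}_p$ holds at the threshold and slightly beyond it. The margins are not explicit. No exponent works at or beyond the threshold if $n=3,4$, and none works for $c\ge2$ if $n\ge4$. For $n\ge5$, we deduce weak uniqueness for all feedbacks in a range where the $L_2$-theory fails. We also deduce that $\gamma$-harmonic functions belong to $W^2_{2,loc}$ for $\gamma$ slightly above $3+2/(n-2)$.
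\end{abstract}

\section*{Introduction}
This paper concerns control problems in which a measurable feedback acts on the diffusion matrix. Dokuchaev (2019) treats such problems in the presence of an observable parameter process with unspecified dynamics. His standing assumption, Condition 2.1, is that the backward Kolmogorov equations of all feedbacks satisfy a common $W^{1,2}_2$-estimate. It supplies weak uniqueness for the closed-loop equation and a representation of the cost. It is verified under conditions of Cordes type, and the paper ends by asking about wider classes of diffusion coefficients.

We examine how far one can go for the matrices $I+vv^\top$, $|v|^2\le c$. This family provides the classical examples showing that the condition of Cordes (1956) is sharp for the $L_2$-theory; see Talenti (1965). Here Dokuchaev's assumption fails as soon as $c\ge c_n=n/(n-2)$, so no refinement of the sufficient conditions for it can pass $c_n$.

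We show that the threshold can nevertheless be passed if $n\ge5$, by changing the exponent. For $c$ slightly above $c_n$, the $W^{1,2}_p$-estimate holds for some $p>2$, although it is false for $p=2$. We also give explicit bounds on all possible pairs $(c,p)$. They show that the restriction $n\ge5$ is necessary. We know of no earlier class of measurable coefficients, defined only by a constraint on their values, which has a Sobolev estimate for some $p$ but not for $p=2$.

The dimension enters through an elementary fact. At $c=c_n$, the pointwise inequality behind the Cordes method becomes an equality only for Hessians in the cone
\begin{equation}
S=\Bigl\{\mu\Bigl(I-\frac n2ee^\top\Bigr):\ \mu\in\R,\ |e|=1\Bigr\}.\label{S}
\end{equation}
For $n\ge5$, no two distinct matrices in $S$ are ordered. The maximum principle then forces a solution whose Hessian is close to $S$ to be close to an explicit smooth function. This replaces the coercivity lost at the threshold.

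The $\gamma$-Laplacian has coefficients of the same form, with $c=\gamma-2$. Manfredi and Weitsman (1988) used the Cordes condition to prove that $\gamma$-harmonic functions belong to $W^2_{2,loc}$ for $1<\gamma<3+2/(n-2)$. Dong {\it et al} (2020) obtained second-order estimates for the normalized parabolic equation in the same range. For $n\ge3$, this is the largest range known to us. Our estimate enlarges it for every $n\ge5$.

The plan is as follows. Section \ref{SecSet} sets up the model, and Section \ref{SecB} collects the known results that we use. The theorems are stated in Section \ref{SecM} and proved in Section \ref{SecP}. Section \ref{SecD} lists what remains open.

\section{The control problem}\label{SecSet}
Let $n\ge3$, $T>0$, $c>0$, and $Q=\R^n\times(0,T)$. Put
\[
\Delta=\{v\in\R^n:\ |v|^2\le c\},\qquad b(v)=I+vv^\top .
\]
Let $w$ be an $n$-dimensional Wiener process, and let $Z$ be a parameter process independent of $w$. The state equation and the cost are
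\[
dy(t)=\bigl[2b(u(y(t),t))\bigr]^{1/2}dw(t),\qquad
\E\int_0^T\varphi\bigl(y(t),u(y(t),t),Z(t),t\bigr)dt .
\]
This is the model of Dokuchaev (2019) in the whole space, with zero drift and a particular diffusion coefficient.

\subsubsection*{Admissible controls}
An ordinary control is a Borel feedback $u(x,t)\in\Delta$, which may depend on the past of $Z$. A relaxed control takes values in the probability measures on $\Delta$, and then $b$ and $\varphi$ are averaged. The averaged matrices fill the convex set
\[
K_c=\{I+B:\ B=B^\top\ge0,\ \tr B\le c\}.
\]
For a fixed path of $Z$, a control therefore determines a Borel function $b:Q\to K_c$ and a running cost $\psi(x,t)$. The closed-loop equation is
\begin{equation}
dy(t)=[2b(y(t),t)]^{1/2}dw(t).\label{Ito}
\end{equation}
We state the results in terms of $b$ and $\psi$. Their constants do not depend on $b$, so they apply to each path of $Z$, whatever its law.

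\section{Background definitions and results}\label{SecB}
For symmetric matrices, we write $A:B=\tr AB$ and $|A|^2=A:A$. Put
\[
L_bV=V_t+b:D^2V,\qquad \D V=(V_t,D^2V),\qquad c_n=\frac n{n-2}.
\]
The space $W^{1,2}_p$ consists of the functions with $V,DV,\D V\in L_p$. Let $C_r=B_r\times(-r^2,r^2)$, where $B_r$ is the ball of radius $r$ centered at 0. The translates of these cylinders are the balls of the metric $\max(|x|,|t|^{1/2})$. We denote by $(g)_C$ the mean of $g$ over $C$, and by $\M$ the uncentered maximal operator over cylinders. The letter $N$ stands for positive constants.

\subsubsection*{The regularity condition}
The following condition depends on $n$, $c$, $T$, and an exponent $p\in(1,\infty)$.

\begin{condition}[$E_p$]
There is $N$ such that, for all Borel $b:Q\to K_c$ and all $\psi\in L_p(Q)$, the problem
\begin{equation}
L_bV=-\psi,\qquad V(\cdot,T)=0\label{parab}
\end{equation}
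has a unique solution in $W^{1,2}_p(Q)$, and $\|V\|_{W^{1,2}_p(Q)}\le N\|\psi\|_{L_p(Q)}$.
\end{condition}

For our model, Dokuchaev's standing assumption is $(E_2)$. Since $K_c$ is convex and contains $I$, the method of continuity reduces $(E_p)$ to the a priori estimate
\begin{equation}
\|\D V\|_{L_p(Q)}\le N\|L_bV\|_{L_p(Q)},\qquad V\in W^{1,2}_p(Q),\quad V(\cdot,T)=0.\label{apr}
\end{equation}

\subsubsection*{Historical remarks on the Cordes condition and the exponent}
The elliptic Cordes condition requires $(\tr b)^2>(n-1)|b|^2$, uniformly. For $b=I+vv^\top$, this inequality means $|v|^2<c_n$. Campanato (1967) extended the resulting $L_2$-estimate to $p$ near 2 by interpolation. The interval obtained in this way contains 2 and shrinks to it at the threshold. Parabolic variants of the condition, with applications to weak uniqueness, are given in Dokuchaev (1997).

Other positive results restrict the way in which $b$ depends on $(x,t)$; see the survey by Dong (2020). Without any restriction, weak uniqueness can fail for $n\ge3$ (Nadirashvili (1997)). For parabolic equations in one space dimension, Dong and Li (2026) showed that $p=2$ is the only exponent that works for all ellipticity constants.

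\subsubsection*{Estimates for parabolic equations}
\begin{lemma}\label{lemP}
Let $b$ be a Borel function with values in $K_{c_n}$.
\begin{enumerate}
\item[(i)] Let $1<r<\infty$ and $a>0$. The map $L_{aI}V\mapsto\D V$, $V\in C_0^\infty(\R^{n+1})$, is densely defined and bounded in $L_r(\R^{n+1})$. If $b$ is Lipschitz and $\psi$ is bounded with compact support, then (\ref{parab}) has a solution that belongs to $W^{1,2}_r(Q)$ for all such $r$.
\item[(ii)] Let $V\in W^{1,2}_{n+1}(C_2)$ and $r<2$. A H\"older norm of $V$ on $C_r$, with exponent depending only on $n$, is at most $N(n,r)(\|V\|_{L_1(C_2)}+\|L_bV\|_{L_\infty(C_2)})$.
\item[(iii)] Let $G=B_r\times(0,r^2)$, let $\p'G$ be its lateral boundary together with its top, and let $V\in W^{1,2}_{n+1}(G)$. Then
\[
\inf_{\p'G}V-\inf_GV\le N(n,r)\|(L_bV)^+\|_{L_{n+1}(\{V_t\ge0,\ D^2V\ge0\})}.
\]
\item[(iv)] Let $r>1$, $V\in W^{1,2}_{n+1}(C_r)$, and $L_bV\le0$. For some $\alpha=\alpha(n,r)>0$ and all $s>0$,
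\[
|C_1\cap\{|D^2V|>s\}|\le N(n,r)\bigl(s^{-1}\sup|V|\bigr)^\alpha .
\]
\end{enumerate}
\end{lemma}

For (i), see Krylov (2008). Statement (ii) combines the local maximum principle with the Krylov--Safonov theorem, and (iii) is the Aleksandrov--Krylov--Tso estimate; see Lieberman (1996), Chapter VII. Statement (iv) is the parabolic form of Lin's estimate for supersolutions; see Wang (1992) and Krylov (2012). It is often stated as a lower bound for $D^2V$ and $V_t$ outside a small set. The upper bound then follows from $L_bV\le0$.

\subsubsection*{On viscosity solutions of elliptic equations}
We call a function twice differentiable at a point if it has a second-order Taylor expansion there. The Pucci class with a bounded right-hand side consists of the continuous functions satisfying $P^-(D^2z)\le N$ and $P^+(D^2z)\ge-N$ in the viscosity sense, where $P^\pm$ are the Pucci operators. The homogeneous class corresponds to $N=0$.

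\begin{lemma}\label{lemE}
Let $F$ be uniformly elliptic, $F(0)=0$, and let $U$ be a viscosity solution of $F(D^2U)=0$.
\begin{enumerate}
\item[(i)] The function $U$ is $C^1$, its first derivatives belong to the homogeneous Pucci class, and it is twice differentiable a.e.
\item[(ii)] If $F$ is concave and the equation holds in $B_{3/2}$, then $\sup_{B_1}|D^2U|\le N\sup_{B_{3/2}}|U|$.
\item[(iii)] If $U$ is twice differentiable at $x$ and $F$ is smooth near $D^2U(x)$, then $U$ is smooth near $x$.
\item[(iv)] Let $z$ belong to the Pucci class with a bounded right-hand side in a domain, and let it vanish continuously on a $C^2$ portion of the boundary. Then $z$ is differentiable, from within the domain, at each point of that portion.
\end{enumerate}
\end{lemma}

For (i) and the Evans--Krylov estimate (ii), see Caffarelli and Cabr\'e (1995), Chapters 5 and 6, and Caffarelli {\it et al} (1996). Statement (iii) is the small perturbation theorem of Savin (2007), applied at a small scale and followed by Schauder estimates. It is used in this way by Armstrong {\it et al} (2012). Statement (iv) is Krylov's boundary estimate in the form given by Silvestre and Sirakov (2014).

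\section{Main results}\label{SecM}
\begin{theorem}\label{Th1}
Let $n\ge5$. There is $p_n>2$ with the following property. For each $p\in(2,p_n]$, there is $\eta=\eta(n,p)>0$ such that $(E_p)$ holds for all $c\le c_n+\eta$.
\end{theorem}

The next theorem limits any result of this kind.

\begin{theorem}\label{Th2}
Let $n\ge3$, $c>0$, and $1<p<\infty$.
\begin{enumerate}
\item[(i)] If $(E_p)$ holds, then
\[
\frac{n(1+c)}{n+c}<p<1+\frac3c,\qquad\hbox{and also}\quad p<\frac4c\quad\hbox{if }n\ge4 .
\]
These inequalities are necessary even if (\ref{apr}) is required only for ordinary controls that do not depend on $t$.
\item[(ii)] Condition $(E_2)$ holds if and only if $c<c_n$.
\end{enumerate}
\end{theorem}

The lower bound in (i) is the exponent of the classical radial example, and (ii) is the parabolic form of the Cordes--Talenti threshold. At $c=c_n$, the lower bound equals 2. So does $1+3/c$ for $n=3$, and so does $4/c$ for $n=4$. Together with Theorem \ref{Th1}, this gives the following dichotomy.

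\begin{corollary}
Let $n\ge3$. There exist $c\ge c_n$ and $p\in(1,\infty)$ for which $(E_p)$ holds if and only if $n\ge5$. Every such pair satisfies $p>2$ and $c<2$.
\end{corollary}

The following consequence of $(E_p)$ takes the place of Lemmas 2.3 and 2.4 in Dokuchaev (2019).

\begin{theorem}\label{Th3}
Assume $(E_p)$; for example, let $n$, $p$, and $c$ be as in Theorem \ref{Th1}. For every Borel $b:Q\to K_c$ and every initial distribution, equation (\ref{Ito}) has a weak solution that is unique in law. If $y(0)$ has a density $\rho\in L_{p'}(\R^n)$, $p'=p/(p-1)$, and $\psi\in L_p(Q)$, then
\[
\E\int_0^T\psi(y(t),t)dt=\int_{\R^n}V(x,0)\rho(x)dx,
\]
where $V$ solves (\ref{parab}).
\end{theorem}

\begin{corollary}\label{corG}
Let $n$, $p$, and $\eta$ be as in Theorem \ref{Th1}, and let
\[
2\le\gamma\le3+\frac2{n-2}+\eta .
\]
Every weak solution $U\in W^1_{\gamma,loc}$ of ${\rm div}(|DU|^{\gamma-2}DU)=0$ in a domain of $\R^n$ belongs to $W^2_{p,loc}\subset W^2_{2,loc}$. Every continuous viscosity solution of
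\[
U_t=\tr D^2U+(\gamma-2)|DU|^{-2}DU^\top D^2U\,DU
\]
belongs to $W^{1,2}_{p,loc}$.
\end{corollary}

\section{Proofs}\label{SecP}
\subsection{Proof of Theorem \ref{Th1}}
We work below the threshold, with $b\in K_{c_n-\eta}$. There the $L_2$-estimate holds with a constant $O(\eta^{-1})$. We will show that, for $p$ slightly above 2, the constant is $o(\eta^{-1})$. A perturbation of size $2\eta$ can then be absorbed, and this takes us across the threshold.

We write $\xi=(\tau,A)$ for a value of $\D V$, and $h=\tr A$. With $S$ as in (\ref{S}), put
\[
d(\xi)=\dist(\xi,\{0\}\times S),\qquad \Phi(\xi)=2\tau h+c_n(h^2-|A|^2).
\]

\begin{proposition}\label{p1}
Let $n\ge4$, $0\le\eta\le1$, $b\in K_{c_n-\eta}$, and $f=\tau+b:A$. Then
\begin{equation}
\Phi(\xi)\le2fh-\eta|A|^2/N(n).\label{alg}
\end{equation}
If $f=0$ and $\Phi(\xi)=0$, then $d(\xi)=0$.
\end{proposition}

{\em Proof.} Changing the sign of $\xi$, we may assume $h\ge0$. For $b=I+B$,
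\[
\Phi-2fh=(c_n-2)h^2-2h\,B:A-c_n|A|^2 .
\]
If $A\ge0$, this is at most $-c_n|A|^2$, and both claims follow.

Otherwise, let $-\lambda<0$ be the least eigenvalue of $A$. Let $\sigma^2$ be the sum of the squared deviations of the other $n-1$ eigenvalues from their mean. Then
\[
|A|^2=\lambda^2+\frac{(h+\lambda)^2}{n-1}+\sigma^2,\qquad -B:A\le(c_n-\eta)\lambda .
\]
Substitution gives
\begin{equation}
\Phi-2fh\le-2\eta h\lambda-c_n\sigma^2-\frac{((n-2)h-n\lambda)^2}{(n-1)(n-2)}.\label{alg2}
\end{equation}
This implies (\ref{alg}). If $f=\Phi=0$, then $\sigma=0$, $h=c_n\lambda$, and $B:A=-c_n\lambda$. Hence $A\in S$ and $\tau=0$. $\Box$

\medskip
If $V\in W^{1,2}_2(Q)$ and $V(\cdot,T)=0$, integration by parts gives
\begin{equation}
\int_Q\bigl((\tr D^2V)^2-|D^2V|^2\bigr)=0,\qquad \int_Q\Phi(\D V)=\|DV(\cdot,0)\|_2^2\ge0.\label{null}
\end{equation}
Therefore, for $b:Q\to K_{c_n-\eta}$ and $0<\eta\le1$,
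\begin{equation}
\|\D V\|_{L_2(Q)}\le N(n)\eta^{-1}\|L_bV\|_{L_2(Q)}.\label{L2}
\end{equation}

Campanato's interpolation argument still gives some information at the threshold.

\begin{proposition}\label{p2}
Let $n\ge4$ and $\kappa\in(0,1)$. There are $p_*\in(2,3]$ and $N$, depending on $n$ and $\kappa$, such that
\[
\|d(\D V)\|_p\le\kappa\|\D V\|_p+N\|L_bV\|_p
\]
for all $p\in[2,p_*]$, $V\in C_0^\infty(\R^{n+1})$, and Borel $b:\R^{n+1}\to K_{c_n}$.
\end{proposition}

{\em Proof.} Put $a=(n-1)/(n-2)$ and
\[
g(\xi)=\tau+ah,\qquad J(\xi)=\Bigl(\tau,\ a\sqrt{\tfrac n{n-1}}\,\bigl(A-\tfrac hnI\bigr)\Bigr).
\]
Then $g^2-|J|^2=a\Phi$. Thus the Fourier multiplier $g(\D V)\mapsto J(\D V)$ is an isometry in $L_2(\R^{n+1})$. It is bounded in $L_4$ by Lemma \ref{lemP}(i). By the Riesz--Thorin theorem,
\begin{equation}
\int\bigl(|J(\D V)|^p-|g(\D V)|^p\bigr)\le\omega(p)\|\D V\|_p^p,\qquad \omega(p)\to0\quad\hbox{as }p\downarrow2 .\label{RT}
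\end{equation}

Let $\Sigma$ be the closed cone of all $\xi$ such that $\tau+b:A=0$ for some $b\in K_{c_n}$. By Proposition \ref{p1}, $|J|\ge|g|$ on $\Sigma$, and the inequality is strict where $d>0$. By compactness, there is $N_1$ such that
\[
d^p<\tfrac12\kappa^p+N_1(|J|^p-|g|^p)\qquad\hbox{for }\xi\in\Sigma,\ |\xi|=1,\ p\in[2,3].
\]
This remains true for unit $\xi$ near $\Sigma$. By homogeneity, there is $N_2$ such that, for all $\xi$ and all $p\in[2,3]$,
\[
d^p\le\tfrac12\kappa^p|\xi|^p+N_1(|J|^p-|g|^p)+N_2\dist(\xi,\Sigma)^p .
\]
Since $\dist(\D V,\Sigma)\le|L_bV|$, it remains to integrate and use (\ref{RT}). $\Box$

\medskip
We now need a converse bound for $\D V$ in terms of $d(\D V)$. Call $U_0$ a {\em model function} if it is a polynomial of degree at most two with Hessian in $S$, or if
\[
U_0(x)=C|x-x_0|^{2-n/2}+\ell(x),\qquad C\ne0,\quad \ell\hbox{ affine}.
\]
In the second case, $D^2U_0\in S\setminus\{0\}$ away from the pole $x_0$.

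\begin{proposition}\label{p3}
Let $n\ge5$, and let $U\in C(B_2)\cap W^2_{3/2,loc}(B_2)$. Suppose that, whenever a quadratic polynomial with Hessian $A$ touches $U$ locally from below, there is $A'\in S$ with $A'\ge A$. Suppose that the same holds for $-U$. Then $U$ is a model function with no pole in $B_2$.
\end{proposition}

{\em Proof. Step 1.} We first place $S$ in the zero set of a uniformly elliptic operator, a device used by Nadirashvili and Vl\u adu\c t (2007). Let
\[
F_1(A)=\tr A+c_n\lambda_{\min}(A),\qquad
F_2(A)=\lambda_{\max}(A)+\frac n4\lambda_{\min}(A)+\frac{n-4}{2n}\tr A .
\]
Since $n\ge5$, both operators are uniformly elliptic, and so is $F=\max(F_1,F_2)$. For $A_e=I-\frac n2ee^\top$, we have
\[
F_1(A_e)=0,\quad F_2(A_e)=\frac{n(4-n)}8<0,\quad F_1(-A_e)<0,\quad F_2(-A_e)=0 .
\]
Hence $F=0$ on $S$. By the hypothesis, both $U$ and $-U$ are viscosity solutions of the equation $F(D^2\,\cdot\,)=0$.

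Suppose that $U$ is twice differentiable at a point, with Hessian $A$. For each $\e>0$, there are $A',A''\in S$ with $A''-\e I\le A\le A'+\e I$. The values of $F$ at the two outer matrices are $O(\e)$. By uniform ellipticity, these matrices differ by $O(\e)$. Therefore $A\in S$.

Let $G$ be the set of points where $U$ is twice differentiable with a nonzero Hessian. If $G$ is empty, then the weak Hessian vanishes a.e.\ by Lemma \ref{lemE}(i), and $U$ is affine. Assume that $G$ is not empty. Near $\mu A_e$, $\mu>0$, the operator $F$ equals $F_1$, which is smooth there because the least eigenvalue is simple. Lemma \ref{lemE}(iii), applied to $U$ or $-U$, shows that $G$ is open and $U\in C^\infty(G)$.

{\em Step 2.} Locally in $G$, write $D^2U=\mu A_e$ with smooth $\mu\ne0$ and $e$. At a given point, choose the axes so that $e$ is the $n$th coordinate vector, and let $i,j<n$. Symmetry of the third derivatives with the indices $(i,i,j)$, $i\ne j$, then $(i,j,n)$, and then $(i,n,n)$ gives
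\[
\p_j\mu=0,\qquad \delta_{ij}\p_n\mu=-\frac n2\mu\,\p_je_i,\qquad \p_ne_i=0 .
\]
With $P=I-ee^\top$, this means that $De=kP$ and $D\mu=-\frac n2k\mu e$ for a smooth scalar function $k$. Symmetry of the second derivatives of $e$ gives, for all indices,
\[
(\p_lk+k^2e_l)P_{ij}=(\p_jk+k^2e_j)P_{il}.
\]
Since $P$ has rank at least two, $Dk=-k^2e$.

If $k$ vanishes at a point, it vanishes nearby, and $D^2U$ is locally constant. Otherwise $D(e/k)=I$. Then $x-e/k$ is locally a constant $x_0$, and $\mu$ is a constant multiple of $|x-x_0|^{-n/2}$. In both cases, $U$ is locally a model function. By analyticity, it equals a single model function $U_0$ on each component $G_0$ of $G$.

{\em Step 3.} Suppose that $G_0\ne B_2$. Then there are a ball $B\subset G_0$ and a point $x_1\in\p B\cap\p G_0\cap B_2$. This point is not a pole of $U_0$, because $U$ is locally bounded and $2-n/2<0$. Thus $U_0$ is smooth near $x_1$, and $D^2U_0(x_1)\ne0$.

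By Lemma \ref{lemE}(i), each function $z=\p_j(U-U_0)$ belongs, near $x_1$, to the Pucci class with a bounded right-hand side. It vanishes in $B$. Let $\nu$ be the outer normal to $B$ at $x_1$. Lemma \ref{lemE}(iv), applied outside $B$, gives a number $m$ such that
\[
r^{-1}z(x_1+rx)\to m\,(x\cdot\nu)^+\qquad\hbox{locally uniformly in $\R^n$ as }r\to0 .
\]
The limit belongs to the homogeneous Pucci class in $\R^n$. If $m\ne0$, its kink can be touched by quadratics whose Hessians are arbitrarily large multiples of $m\nu\nu^\top$, which violates one of the Pucci inequalities. Hence $m=0$, and $D(U-U_0)=o(|x-x_1|)$. It follows that $x_1\in G$. This is impossible for a boundary point of a component of the open set $G$. $\Box$

\begin{proposition}\label{p4}
Let $n\ge5$. There is $M=M(n)\ge1$ such that, for each $\e>0$, the following holds with some $\delta=\delta(n,\e)>0$. Let $0<\eta\le1$ and $q\ge2$. Let $b:\R^{n+1}\to K_{c_n-\eta}$ be Lipschitz, and let $V\in C^\infty(\R^{n+1})$ satisfy
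\[
(|\D V|^{3/2})_{C_2}\le1,\qquad (d(\D V))_{C_2}\le\delta,\qquad (|L_bV|^q)_{C_2}\le\delta^q\eta^2 .
\]
Then $|C_1\cap\{|\D V|>M\}|\le\e|C_1|$.
\end{proposition}

{\em Proof.} Take any sequence $(V_k,b_k,\eta_k,q_k)$ satisfying the assumptions with $\delta_k\to0$. It suffices to show that a subsequence of $\D V_k$ converges in measure on $C_1$ to a function bounded by a constant depending only on $n$. Write $L_k=L_{b_k}$.

{\em Step 1.} Let $g_k=L_kV_k$ on $C_2\cap\{|L_kV_k|>\delta_k\}$, and $g_k=0$ elsewhere. Since $g_k^2\le\delta_k^{2-q_k}|L_kV_k|^{q_k}$, we have $\|g_k\|_2\le N\delta_k\eta_k$. Solve $L_kW_k=g_k$ in $\R^n\times(-4,4)$ with $W_k(\cdot,4)=0$. By Lemma \ref{lemP}(i) and (\ref{L2}), $W_k\in W^{1,2}_{n+1}$ and $\|\D W_k\|_2\le N\delta_k$. We may therefore replace $V_k$ by $V_k-W_k$. Then, on $C_2$,
\begin{equation}
|L_kV_k|\le\delta_k,\qquad \|\D V_k\|_{3/2}\le N(n),\qquad \|d(\D V_k)\|_1\to0.\label{seq}
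\end{equation}

By the Poincar\'e inequality, we can subtract an affine function of $x$ so that $\|V_k\|_{L_1(C_2)}\le N(n)$. By Lemma \ref{lemP}(ii), a subsequence converges locally uniformly in $C_2$ to a function $U$. Since $|\p_tV_k|\le d(\D V_k)$, the limit does not depend on $t$. Moreover, $U\in W^2_{3/2,loc}(B_2)$ and $\sup_{B_{3/2}}|U|\le N(n)$.

{\em Step 2.} We verify the hypothesis of Proposition \ref{p3}. Let a quadratic polynomial $\phi$ with Hessian $A$ touch $U$ from below at $x_0$. Fix $\sigma\in(0,1)$ and a small $r>0$. In $(x_0+B_r)\times(0,r^2)$, consider
\[
Y_k=V_k-\phi+\sigma|x-x_0|^2+\sigma t .
\]
We have $Y_k(x_0,0)\to0$, while $Y_k\ge\sigma r^2-o(1)$ on the lateral boundary and the top. Also $L_kY_k\le N_A$, where $N_A$ does not depend on $k$ or $\sigma$. By Lemma \ref{lemP}(iii), the sets
\[
\Gamma_k=\{\p_tY_k\ge0,\ D^2Y_k\ge0\}
\]
have measures bounded away from zero for large $k$.

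Since $b_k\ge I$, we have $\tr D^2Y_k\le N_A$ a.e.\ on $\Gamma_k$. Thus $D^2V_k$ is bounded there, uniformly in $k$ and $\sigma$, and $D^2V_k\ge A-2\sigma I$. By (\ref{seq}), we can choose points of $\Gamma_k$ where these bounds hold and $d(\D V_k)\to0$. Passing to subsequences as $k\to\infty$ and then as $\sigma\to0$, we obtain $A'\in S$ with $A'\ge A$. The same argument applies to $-U$.

{\em Step 3.} By Proposition \ref{p3}, $U$ is a model function. After a change of sign of the whole sequence, $D^2U=\mu A_e$ with $\mu\ge0$ throughout $B_2$. Thus $F_1(D^2U)=0$. The operator $F_1$ is concave, so $|D^2U|\le N(n)$ in $B_1$ by Lemma \ref{lemE}(ii).

Finally, $b_k:D^2U\ge F_1(D^2U)=0$, and hence
\[
L_k(V_k-U-\delta_kt)\le0 .
\]
The functions in parentheses tend to zero uniformly on $C_{3/2}$. By Lemma \ref{lemP}(iv), $D^2V_k\to D^2U$ in measure on $C_1$. We already know that $\p_tV_k\to0$ in $L_1$. $\Box$

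\medskip
We pass to $L_p$ by the level set method of Caffarelli (1989) and Caffarelli and Peral (1998). It is essential that $N_0$ below does not depend on $p$.

\begin{proposition}\label{p5}
Let $n\ge5$, $2<p\le3$, $q=(p+2)/2$, and $0<\eta\le1$. For all Borel $b:\R^{n+1}\to K_{c_n-\eta}$ and all $V\in C_0^\infty(\R^{n+1})$,
\[
\|\D V\|_p\le N_0(n)\|d(\D V)\|_p+N(n,p)\,\eta^{-2/q}\|L_bV\|_p .
\]
\end{proposition}

{\em Proof.} For fixed $V$, mollification of $b$ and dominated convergence allow us to assume that $b$ is Lipschitz. Put
\[
H=(\M|\D V|^{3/2})^{2/3},\qquad R=\M\,d(\D V)+\eta^{-2/q}(\M|L_bV|^q)^{1/q}.
\]
For $s>0$, the set $O=\{H>s\}$ is open and bounded, and it contains $\{|\D V|>Ms\}$. Around each point of $O$, take the largest cylinder contained in $O$. By Vitali's lemma, there is a disjoint subfamily $C^i$ such that the cylinders $5C^i$, with five times the radius, cover $O$.

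Each $10C^i$ meets the complement of $O$, so $(|\D V|^{3/2})_{10C^i}\le s^{3/2}$. Fix $\e$ and take $\delta$ from Proposition \ref{p4}. If $5C^i$ contains a point where $R\le\delta s$, then that proposition applies to $V/s$, after a parabolic rescaling of $5C^i$ to $C_1$. Summation over $i$ gives
\[
|\{|\D V|>Ms\}|\le5^{n+2}\e\,|\{H>s\}|+|\{R>\delta s\}| .
\]
Integrating against $ps^{p-1}ds$, we obtain
\[
M^{-p}\|\D V\|_p^p\le5^{n+2}\e\|H\|_p^p+\delta^{-p}\|R\|_p^p .
\]
By the maximal theorem, $\|H\|_p\le N(n)\|\D V\|_p$ and $\|\M\,d(\D V)\|_p\le N(n)\|d(\D V)\|_p$, uniformly in $p\in[2,3]$. Choose $\e=\e(n)$ so that the term with $H$ is absorbed. The maximal theorem in $L_{p/q}$ bounds the remaining part of $R$. $\Box$

\medskip
We can now finish the proof of Theorem \ref{Th1}. We may assume $N_0\ge1$. Let $p_n$ be the exponent $p_*$ of Proposition \ref{p2} for $\kappa=1/(2N_0)$, and fix $p\in(2,p_n]$. By Propositions \ref{p2} and \ref{p5},
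\[
\|\D V\|_p\le N_3\eta^{-2/q}\|L_{b'}V\|_p
\]
for $V\in C_0^\infty(\R^{n+1})$ and $b'$ with values in $K_{c_n-\eta}$, where $N_3=N_3(n,p)$.

Let $b=I+B$ take values in $K_{c_n+\eta}$. Then $b'=I+\frac{c_n-\eta}{c_n+\eta}B$ takes values in $K_{c_n-\eta}$, and $|b-b'|\le2\eta$. Hence
\[
\|\D V\|_p\le N_3\eta^{-2/q}\|L_bV\|_p+2N_3\eta^{1-2/q}\|\D V\|_p .
\]
Since $q>2$, the last term is absorbed for a small $\eta=\eta(n,p)$. Thus
\begin{equation}
\|\D V\|_{L_p(\R^{n+1})}\le N(n,p)\|L_bV\|_{L_p(\R^{n+1})},\qquad V\in C_0^\infty(\R^{n+1}).\label{glob}
\end{equation}

Now let $V\in W^{1,2}_p(Q)$ and $V(\cdot,T)=0$. Put $b=I$ outside $Q$. Extend $V$ by zero for $t>T$, and by solving $L_IV=0$ for $t<0$. The extension is the backward heat potential of $L_IV\in L_p(\R^{n+1})$. By Lemma \ref{lemP}(i), $\D V$ is a limit in $L_p(\R^{n+1})$ of $\D V_k$ with $V_k\in C_0^\infty$. So (\ref{glob}) holds for $V$, which gives (\ref{apr}). This proves Theorem \ref{Th1}. $\Box$

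\subsection{Proof of Theorem \ref{Th2}}
We use staircase laminates, following Conti {\it et al} (2005), Astala {\it et al} (2008), and Boros {\it et al} (2013). For recent applications to non-divergence equations, see Dong and Li (2026) and Chen {\it et al} (2026). Let $P_i$ be the orthogonal projection onto the $i$th coordinate axis.

\begin{proposition}\label{p6}
Let $A_0=\sum_{i=1}^ma_iP_i$, where $2\le m\le n$ and all $a_i\ne0$. Let $b^1,\dots,b^m$ be positive diagonal matrices such that
\[
s_i=\frac{b^i:A_0}{b^i_{ii}a_i}>0,\qquad p=\sum_{i=1}^m\frac1{s_i}>1 .
\]
Then (\ref{apr}) does not hold with a common constant for all Borel $b:\R^n\to\{b^1,\dots,b^m\}$.
\end{proposition}

{\em Proof.} We build a probability measure $\nu$ on diagonal matrices from the unit mass at 0 by finitely many splittings. Each splitting replaces one atom by two atoms that differ in one entry and have the original atom as their mean.

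First split the entries $i=1,\dots,m$ in turn into $\pm a_i$, continuing each time with $+a_i$. This puts mass $2^{-m}$ at $A_0$.

Fix $\Lambda\ge1$ and a small $\e>0$, and let $t_k=(1+\e)^k$. At stage $k$, $0\le k<\Lambda/\e$, start from the atom $t_kA_0$. For $i=1,\dots,m$ in turn, split the entry $t_ka_i$ into $t_{k+1}a_i$ and $t_k(1-s_i)a_i$, with weights $s_i/(s_i+\e)$ and $\e/(s_i+\e)$. Continue with the first atom and leave the second. The atom left behind is
\[
t_k\bigl(A_0-s_ia_iP_i+O(\e)\bigr).
\]
Here $A_0-s_ia_iP_i\ne0$, and $b^i:(A_0-s_ia_iP_i)=0$.

The mass $\pi_k$ that reaches $t_kA_0$ satisfies
\[
\pi_kt_k^p=2^{-m}\Bigl[(1+\e)^p\prod_i\frac{s_i}{s_i+\e}\Bigr]^k=2^{-m}\bigl(1+O(\e^2)\bigr)^k .
\]
This tends to $2^{-m}$ as $\e\to0$, uniformly over the stages. Each stage therefore contributes at least $\e/N$ to the first integral below, and $O(\e^{p+1})$ to the second. The initial atoms and the last atom contribute $O(1)$ to the second. For small $\e$, we get
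\[
\int|A|^pd\nu\ge\Lambda/N,\qquad \int\min_i|b^i:A|^pd\nu\le N,
\]
with $N$ independent of $\Lambda$.

There are functions in $C_0^\infty(B_1)$ with uniformly bounded Hessians whose distributions converge to $\nu$. Indeed, to realize a splitting of the $i$th entry on an open set where the Hessian is constant, add $j^{-2}\chi(x)g(jx_i)$ with $j$ large. Here the cutoff $\chi$ equals 1 on most of the set, and $g$ is smooth and periodic, with $g''$ equal to the two required increments on most of the period. The new Hessian is constant on open sets of nearly the required measures, so the procedure can be repeated.

Take such a function $U$, and choose $b(x)$ among the $b^i$ to minimize $|b^i:D^2U(x)|$. We obtain $\|D^2U\|_p^p\ge\Lambda/N$ and $\|b:D^2U\|_p^p\le N$. Apply (\ref{apr}) with the coefficient $b(x/r)$ to $r^2\zeta(t)U(x/r)$, where $0\ne\zeta\in C_0^\infty(0,T)$. Letting $r\to0$ and then $\Lambda\to\infty$ gives a contradiction. $\Box$

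\medskip
We apply the proposition with $b^i=I+\theta P_{j(i)}$, where $0<\theta\le c$. These matrices correspond to ordinary controls. We make three choices, the last one for $n\ge4$:
\[
\begin{array}{c|c|c|c}
(a_i)&(j(i))&(s_i)&p\\ \hline
(1,\dots,1),\ m=n&(1,\dots,n)&\hbox{all equal to }\frac{n+\theta}{1+\theta}&\frac{n(1+\theta)}{n+\theta}\\[2pt]
(1,1,-2)&(2,1,3)&(\theta,\theta,\frac\theta{1+\theta})&1+3/\theta\\[2pt]
(1,1,-1,-1)&(2,1,4,3)&(\theta,\theta,\theta,\theta)&4/\theta
\end{array}
\]
As $\theta$ varies, the last column covers all exponents excluded in (i). This proves (i), and also the necessity of $c<c_n$ in (ii).

For $n\ge4$, sufficiency in (ii) is (\ref{L2}). Let $n=3$, $c<3$, and $\tau+b:A=0$ with $b\in K_c$. If $A$ has a negative eigenvalue, then (\ref{alg2}) still applies and gives $\Phi<0$. If $A\ge0$, then $\Phi\le h^2-3|A|^2\le0$, with equality only for multiples of $I$. For nonzero multiples of $I$, we have $h^2>|A|^2$. By compactness, for a small $\e>0$ and all $\xi$ and $b\in K_c$,
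\[
\Phi(\xi)-\e(h^2-|A|^2)\le N(\tau+b:A)^2-|\xi|^2/N .
\]
Now (\ref{null}) gives (\ref{apr}) with $p=2$. This proves Theorem \ref{Th2}. $\Box$

\subsection{Proof of Theorem \ref{Th3}}
Weak solutions exist, and for each of them the law $\mu_t$ of $y(t)$ is absolutely continuous for a.e.\ $t$; see Krylov (1980), Chapter 2.

Consider first a solution on $[s,T]$ for which $\mu_s$ has a density $\rho\in L_{p'}$. We use the standard mollification of the forward equation, as in Figalli (2008). Let $g_\e$ be a Gaussian mollifier in $x$, and put
\[
\rho^\e(\cdot,t)=\mu_t*g_\e,\qquad b^\e=\bigl((b\mu_t)*g_\e\bigr)/\rho^\e\in K_c .
\]
It\^o's formula for $W*g_\e$ gives
\[
\int W(x,s)\rho^\e(x,s)dx=-\int_s^T\!\!\int(L_{b^\e}W)\rho^\e\,dx\,dt
\]
for smooth compactly supported $W$ with $W(\cdot,T)=0$. Since $\rho^\e\in L_1\cap L_\infty$, this extends to $W\in W^{1,2}_p$ with $W(\cdot,T)=0$. By $(E_p)$, the function $L_{b^\e}W\in L_p$ can be prescribed arbitrarily. Duality gives $\|\rho^\e\|_{p'}\le N\|\rho\|_{p'}$, so $\mu_t\,dt$ has a density in $L_{p'}$. It\^o's formula in expectation now extends to the solution $V$ of (\ref{parab}):
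\begin{equation}
\E\int_s^T\psi(y(t),t)dt=\E V(y(s),s).\label{rep}
\end{equation}
This proves the representation of the cost.

Next let $\psi\in C_0^\infty(Q)$. Put $b=I$ outside $Q$, and let $V_k$ solve (\ref{parab}) for mollifications $b_k$ of $b$. The functions $V_k$ are uniformly bounded by the maximum principle. They are locally equicontinuous on $\R^n\times[0,T)$ by the Krylov--Safonov theorem. Since $L_{b_k}(V_k-V)=(b-b_k):D^2V\to0$ in $L_p$, they converge to $V$ by $(E_p)$. Thus $V$ is bounded and continuous.

Let $\mu_s$ be arbitrary. Choose $s'>s$ such that $\mu_{s'}$ has a density $\rho'$. Apply (\ref{rep}) at time $s'$, conditionally on the event $\{\rho'(y(s'))\le k\}$. Let $k\to\infty$, and then $s'\downarrow s$. We obtain (\ref{rep}) for all $\psi\in C_0^\infty(Q)$ and all initial times and laws. Hence the one-dimensional distributions are unique. Uniqueness in law follows from Theorem 4.4.2 of Ethier and Kurtz (1986), applied to $(y(t),t)$. $\Box$

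\subsection{Proof of Corollary \ref{corG}}
The usual localization of (\ref{glob}), by cutoffs and interpolation of the first derivatives, gives
\[
\|\D V\|_{L_p(C_1)}\le N\bigl(\|L_bV\|_{L_p(C_2)}+\|V\|_{L_p(C_2)}\bigr)
\]
for smooth $V$ and for $b$ with values in $K_{c_n+\eta}$. In both cases of the corollary, $U$ is locally a limit of uniformly bounded smooth solutions $U^\e$ of the homogeneous equation with the matrix
\[
I+(\gamma-2)\frac{DU^\e(DU^\e)^\top}{|DU^\e|^2+\e}\in K_{c_n+\eta};
\]
see Manfredi and Weitsman (1988) and Jin and Silvestre (2017). Apply the rescaled local estimate to $U^\e(x)$ or $U^\e(x,-t)$, and let $\e\to0$. $\Box$

\section{Discussion and open questions}\label{SecD}
For $n\ge5$, the example shows that Condition 2.1 of Dokuchaev (2019) is not necessary for the closed-loop equations of all feedbacks to be well posed. It also shows that the exponent 2 need not be the last one to survive as the control set grows.

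We have not found the exact range of $(c,p)$. The numbers $p_n$ and $\eta$ come from compactness. Let $c_n^*$ be the supremum of those $c$ for which some $(E_p)$ holds. Our results give $c_3^*=3$, $c_4^*=2$, and
\[
\frac n{n-2}<c_n^*\le\bar c_n<2\qquad(n\ge5),
\]
where $\bar c_n$ is the positive root of $nc(1+c)=4(n+c)$. As $n\to\infty$, the two bounds tend to 1 and $(\sqrt{17}-1)/2$. We do not know whether $c_n^*$ stays away from 1.

Theorem \ref{Th2} concerns linear Sobolev estimates only. It does not assert that weak uniqueness, or the regularity of $\gamma$-harmonic functions, fails outside the stated range. Bounded domains and drift terms have not been treated here.

\end{document}
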